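\documentclass[aps,11pt,twoside]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\square$\medskip}
\newcommand{\cN}{\mathcal N}\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\id}{\operatorname{id}}
\newcommand{\bra}[1]{\langle#1|}\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\e}{\epsilon}\newcommand{\ox}{\otimes}

\begin{document}

\title{Randomizing channels that preserve entanglement\\ through $\mathbf k$ rounds, for all $\mathbf k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $k\geq1$ and $0<\eta<1$, and let $\e=\exp(-n^{1-\eta})$. For all sufficiently large $n$, we show that there is a Pauli channel on $n$ qubits that is $\e$-randomizing in the operator norm, although the Choi state of its $k$th power lies at trace norm distance at least $2-6\e$ from every separable state. Thus no dimension-independent number of repetitions makes every approximate encryption scheme secure against an entangled eavesdropper. The main step is an inequality of Haagerup type. For a random set of $2n$ Pauli generators, with high probability, every homogeneous polynomial of every degree $r$ has operator norm at most $n^{o(r)}$ times the Euclidean norm of its coefficients. We also deduce that a semigroup with $2n$ random Pauli jumps randomizes all of its inputs in time $o(\ln n)$, while entanglement with a reference system persists until time $(\frac12-o(1))\ln n$.
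\end{abstract}

\maketitle

\section{Introduction}

Perfect encryption of a $d$-dimensional quantum system amounts to implementing the completely depolarizing channel $\cR(\rho)=\one/d$ as a mixture of unitaries, and this takes $d^2$ of them~\cite{AMTW}. Hayden, Leung, Shor and Winter~\cite{HLSW} discovered that a small error changes the count drastically. They called a channel $\cN$ \emph{$\e$-randomizing} if
\begin{equation}
 \left\|\cN(\rho)-\frac{\one}{d}\right\|_\infty\leq\frac{\e}{d}
\end{equation}
for every state $\rho$, and showed that $\cO(d\ln d/\e^2)$ unitaries suffice. Aubrun~\cite{Aubrun} later removed the logarithm. The saving comes at a price. If such a channel acts on half of a maximally entangled state $\Phi$, the result has rank far below $d^2$, so an eavesdropper holding the other half can tell $\cN$ from $\cR$ almost perfectly.

Hayden and Winter~\cite{HW} used this difference between $\cN$ and $\cR$ to disprove the multiplicativity of maximal output $p$-norms for $p>2$, before treating all $p>1$ with generic channels. They noted in passing that an $\e$-randomizing channel can therefore fail to break entanglement. We ask whether this survives repetition. \emph{Is there a number $k$, independent of the dimension, such that $k$ successive uses of any $\e$-randomizing channel approximate $\cR$, or at least some entanglement-breaking channel, on entangled inputs as well?}

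There are reasons to expect a small $k$ to work. Two rounds of the channels of~\cite{HLSW} already involve more than $d^2$ unitaries, so the rank argument no longer applies. Moreover, the Choi state of two rounds is an output of a product channel on $\Phi$, and the analysis of generic channels in~\cite{HW} finds such outputs to be nearly flat apart from one eigenvalue.

Later work bears on the question from two sides. For channels used in parallel, Hastings~\cite{Hastings} disproved additivity of the minimum output von Neumann entropy, and unbounded violations are now known~\cite{Wang,ZCW}. In particular, Wang~\cite{Wang}, building on Collins and Youn~\cite{CY}, found channels with vanishing Holevo information for one use and diverging Holevo information for two. That construction controls the outputs in Hilbert--Schmidt norm and does not address longer compositions.

For channels used in series, the number of rounds needed to break entanglement was studied in~\cite{LG,CMW}. Bhalerao, Nuradha and Leditzky~\cite{BNL} proved that one round suffices if any two outputs agree to within a factor $d/(d-1)$ in the operator order. In the other direction, the recent disproof of the PPT$^k$ conjecture~\cite{PPTk} supplies unital channels $\cM$ for which $(p\cM+(1-p)\cR)^k$ is not entanglement-breaking, for any $p>0$ and sufficiently large dimension. These mixtures are randomizing in trace norm when $p$ is small. Their $k$th powers, however, are within $2p^k$ of $\cR$ in diamond norm, so the surviving entanglement is faint and the encryption is secure.

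We show that the answer to the question is no. Given $k$ and $0<\eta<1$, for all large $n$ there is a Pauli channel $\cN$ on $n$ qubits that is $\e$-randomizing with $\e=\exp(-n^{1-\eta})$ and satisfies
\begin{equation}\label{eq:intro}
 \big\|(\id\ox\cN^k)(\Phi)-\sigma\big\|_1\geq2-6\e
 \qquad\text{for all separable states }\sigma .
\end{equation}
This is Theorem~\ref{thm:main}. The distance is nearly the largest possible, and the statement becomes false at $\eta=0$. Section~\ref{sec:time} gives a version in continuous time.

The proof rests on an inequality for Pauli operators. Let $P_1,\dots,P_m$, with $m=2n$, be random generators of the Pauli group modulo phases, and write $P_x$ for the product of those indexed by a set $x$. We prove in Theorem~\ref{thm:haagerup} that for each fixed $\delta>0$, with probability tending to one,
\begin{equation}\label{eq:intro2}
 \Big\|\sum_{|x|=r}f(x)P_x\Big\|_\infty^2\leq m^{\delta r}\sum_{|x|=r}|f(x)|^2
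 \qquad\text{for all $r$ and all $f$.}
\end{equation}
Inequalities of this form go back to Haagerup~\cite{Haagerup} for free groups and to Bo\.zejko~\cite{Bozejko} for $q$-Gaussians. Randomly commuting and anticommuting spins are the finite-dimensional model of $q$-Gaussians used by Speicher~\cite{Speicher} and Biane~\cite{Biane}, but convergence of moments in that model does not bound operator norms.

The best constant in (\ref{eq:intro2}) is essentially the unnormalized commutation index of the operators $P_x$, which is usually estimated by the Lov\'asz number~\cite{HO,XSW,KGKB}. No estimate that is multiplicative under tensor products can fall below $\binom mr^{1/2}$, because the $\binom mr$ operators $P_x\ox P_x$ all commute. The methods available for independent random Pauli operators~\cite{Aubrun} do not apply either, since exponentially many $P_x$ are determined by $\cO(m^2)$ random bits. Our argument uses the randomness only once, in Lemma~\ref{lem:good}, and is combinatorial from then on.

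\medskip
{\bf Notation:} Throughout, $d=2^n$, $m=2n$ and $[m]=\{1,\dots,m\}$. Subsets of $[m]$ are identified with vectors in $\FF_2^m$, so $x+y$ is the symmetric difference. For matrices $\|\cdot\|_p$ is the Schatten norm, and for functions it is the $\ell_p$ norm. We write $\cN^k$ for the $k$-fold composition and call $(\id\ox\cN)(\Phi)$ the Choi state of $\cN$. Entropy $H$ and mutual information $I$ use natural logarithms. Asymptotic notation refers to $m\to\infty$, possibly along a subsequence, with parameters such as $c$, $\delta$, $\eta$ and $k$ held fixed.

\section{Random Pauli operators: all degrees}\label{sec:pauli}

Let $P_1,\dots,P_m$ be Hermitian Pauli operators forming a uniformly random ordered basis of the Pauli group modulo phases. Define $G$ by $P_aP_b=(-1)^{G_{ab}}P_bP_a$. Then $G$ is a uniformly random nonsingular alternating matrix over $\FF_2$. Take the factors of $P_x=\prod_{a\in x}P_a$ in increasing order, so that
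\begin{equation}
 P_xP_y=\omega(x,y)P_{x+y},\qquad
 \omega(x,y)=(-1)^{\sum_{a>b}G_{ab}x_ay_b}.
\end{equation}
We will also need
\begin{equation}
 \chi(x,y)=\omega(x,y)\,\omega(y,x)\,(-1)^{|x\cap y|}=(-1)^{x^T(G+\one)y}.
\end{equation}
Both $\omega$ and $\chi$ are characters in each argument. The quantity to be bounded is
\begin{equation}
 \beta_r=\max_{\|f\|_2=1}\Big\|\sum_{|x|=r}f(x)P_x\Big\|_\infty^2
 =\max_{\varphi,\psi}\sum_{|x|=r}|\bra\varphi P_x\ket\psi|^2 ,
\end{equation}
where $\varphi$ and $\psi$ range over unit vectors. Note that $\beta_0=1$.

The plan is to compare $\beta_r$ with $\beta_{2r}$ by squaring a polynomial. A monomial of degree $2r$ arises in $\binom{2r}r$ ways. If these contributions add in phase, each doubling costs a constant factor per unit of degree, and $\log_2m$ doublings cost a power of $m$. We will show that random signs reduce the cost of a doubling to $e^{o(r)}$ once $r$ is large.

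Fix $0<c<1$, and let $\ell\geq m^{c/2}$ be an integer. A nonnegative measure $\nu$ on the nonempty subsets of $[m]$ of size at most $\ln m$ will be called \emph{diffuse} (at scale $\ell$) if its total mass is at most $1$ and
\begin{equation}
 \nu\{e: a\in e\}\leq\frac1{\ell m^{c/2}}\qquad\text{for every }a\in[m].
\end{equation}
Put $\hat\nu(y)=\sum_e\nu(e)\chi(y,e)$. Say that $G$ is \emph{good} if, for every $\ell\geq m^{c/2}$ and every diffuse $\nu$, at most $2^\ell$ sets $y$ satisfy both $|y|\leq\ell$ and $|\hat\nu(y)|\geq m^{-c/8}$.

\begin{lemma}\label{lem:good}
The matrix $G$ is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
An alternating matrix of size $2n$ is nonsingular with probability $\prod_{i=1}^n(1-2^{1-2i})>0.4$. We may therefore take $G$ uniform among all alternating matrices.

Put $\theta=m^{-c/8}$ and suppose that the condition fails for $\ell$ and $\nu$. Then $\ell\leq m$, and there are linearly independent $y_1,\dots,y_\ell$ of size at most $\ell$, and signs $s_i$, such that
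\[
 g(e)=\frac1\ell\sum_{i=1}^\ell s_i\chi(y_i,e)
\]
has integral at least $\theta$ against $\nu$. Since $g\leq1$, the family $\{e:g(e)\geq\theta/2\}$ has mass at least $\theta/2$. The union of a maximal disjoint subfamily meets every member. By diffuseness, that subfamily has at least $\theta\ell m^{c/2}/(2\ln m)$ members. After discarding at most $\ell$ of them, the rest together with the $y_i$ are linearly independent. For large $m$ we can retain $t=\lceil\ell m^{5c/16}\rceil$ such sets $e_1,\dots,e_t$.

For a fixed choice of the $y_i$, $s_i$ and $e_h$ with this independence property, the signs $\chi(y_i,e_h)$ are independent and uniform. By Hoeffding's inequality and a union bound, failure at scale $\ell$ has probability at most
\[
 (2m^\ell)^\ell\,m^{t\ln m}\exp(-t\ell\theta^2/8).
\]
Now $t\ell\theta^2\geq\max\{\ell^2m^{c/16},\,tm^{c/4}\}$, so this is at most $\exp(-m^c)$ for large $m$. Summing over $\ell\leq m$ finishes the proof.
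\end{proof}

A complex function $F$ on subsets of $[m]$ has \emph{degree} $r$ if it is supported on sets of size $r$. Associate to it the weights and the matrix
\begin{equation}
 \pi_F(S)=\sum_{x\supseteq S}|F(x)|^2,\qquad
 M_F(A,B)=\begin{cases}\omega(A,B)F(A\cup B)&\text{if }A\cap B=\emptyset,\\0&\text{otherwise.}\end{cases}
\end{equation}
Counting subsets gives
\begin{equation}\label{eq:trivial}
 \sum_{S\supseteq D}\pi_F(S)\leq2^r\pi_F(D),\qquad
 \|M_F\|_\infty\leq\|M_F\|_2=2^{r/2}\|F\|_2 .
\end{equation}

The next two lemmas concern sequences of objects indexed by $m$, with $\ell=\ell(m)\geq m^{c/2}$. They apply to every sequence, so we may always choose the worst case for each $m$. Borrowing a term from the sunflower literature~\cite{ALWZ}, we call $F$ \emph{spread} if it has some degree $r\leq\ell$, $\|F\|_2\leq1$, and
\begin{equation}
 \pi_F(S)\leq e^{\cO(\ell)}m^{-c|S|}\qquad\text{uniformly in }S.
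\end{equation}
A family $Z$ of sets of a common size $j\leq\ell$ is \emph{thin} if
\begin{equation}\label{eq:thin}
 \nu^{\ox t}\{(e_1,\dots,e_t):J_0+e_1+\dots+e_t\in Z\}\leq e^{\cO(\ell)}m^{-ct/8},
\end{equation}
uniformly over sets $J_0$, integers $1\leq t\leq j$ and diffuse measures $\nu$.

\begin{lemma}\label{lem:separators}
Let $u$ be spread with $\|u\|_2=1$, and let $Z$ be thin. Call $J\subseteq x$ a separator of $x$ if
\[
 \pi_u(x)\leq2^\ell\,\pi_u(J)\,\pi_u(x\setminus J).
\]
If $x$ is drawn with probability $|u(x)|^2$, the expected number of its separators that belong to $Z$ is at most $e^{o(\ell)}$.
\end{lemma}
This statement does not involve $G$. Its proof, in Appendix~\ref{app}, shows that a set with exponentially many separators contains many small, nearly independent clusters. Such clusters cannot keep their sum inside a thin family.

\begin{lemma}\label{lem:split}
If $G$ is good and $F$ is spread, then $\|M_F\|_\infty\leq e^{o(\ell)}$.
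\end{lemma}
\begin{proof}
We show by induction on $s$ that every spread $F$ of degree $r$ satisfies
\begin{equation}\label{eq:induction}
 \|M_F\|_\infty\leq\exp\big(2^{-s}r+o(\ell)\big).
\end{equation}
Since $s$ is arbitrary, this suffices. The case $s=0$ follows from (\ref{eq:trivial}).

Assume (\ref{eq:induction}) for $s$. We may suppose that $\|M_F\|_\infty\geq1$. The matrix $M_F$ is a direct sum of blocks indexed by $|A|$. Hence there are unit vectors $u,v$, of degrees $a,b$ with $a+b=r$, such that $u^TM_Fv=\|M_F\|_\infty$. From $\bar u=M_Fv/\|M_F\|_\infty$ we get $|u(A)|^2\leq\pi_F(A)$, and so $\pi_u\leq2^\ell\pi_F$. Thus $u$ is spread, and so is $v$. By Cauchy--Schwarz,
\[
 \|M_F\|_\infty\leq\|u\wedge v\|_2,\qquad\text{where}\quad
 (u\wedge v)(S)=\sum_{x\sqcup y=S}\omega(x,y)u(x)v(y).
\]

Introduce the positive semidefinite matrices $\gamma=M_u^T\overline{M_u}$ and $\gamma'=\overline{M_v}M_v^T$, whose traces are $2^a$ and $2^b$. We claim that
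\begin{equation}\label{eq:exchange}
 \|u\wedge v\|_2^2=\sum_{K,J}\gamma(K,J)\,\gamma'(K,J)\,\chi(K,J).
\end{equation}
Expanded, the right side is a sum over $A,B,K,J$ with $A\cup B$ disjoint from $K\cup J$. Put $x=A\cup K$, $x'=A\cup J$, $y=J\cup B$ and $y'=K\cup B$. Because $\omega$ is a character in each argument, the summand equals
\[
 (-1)^{|K\cap J|}\,\omega(x,y)u(x)v(y)\;\omega(x',y')\overline{u(x')v(y')}.
\]
An element of $x\cap y$ or of $x'\cap y'$ lies in all four sets. It can be placed either in $A\cap B$ or in $K\cap J$, and the two choices cancel. What remains is one term for each quadruple with $x\sqcup y=x'\sqcup y'$, which proves (\ref{eq:exchange}).

Only terms with $|K|=|J|=j\leq\min\{a,b\}\leq\ell/2$ contribute. There are at most $\ell+1$ values of $j$, so fix the one whose contribution is largest in modulus and restrict $\gamma,\gamma'$ to it. Let $\gamma_+,\gamma'_+$ be the spectral parts with eigenvalues at least $8^{-\ell}$. Each has rank at most $16^\ell$, and each differs from the original by at most $2^{-\ell}$ in Hilbert--Schmidt norm. Consequently
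\begin{equation}\label{eq:truncate}
 \sum_{K,J}\big|\gamma(K,J)\gamma'(K,J)-\gamma_+(K,J)\gamma'_+(K,J)\big|\leq2 .
\end{equation}
Taking entrywise products of eigenvectors, we can write
\[
 \gamma_+(K,J)\gamma'_+(K,J)=\sum_i\lambda_i\,g_i(K)\overline{g_i(J)}
\]
with at most $256^\ell$ terms, where $\lambda_i\geq0$, $\sum_i\lambda_i\leq2^\ell$ and $\|g_i\|_1\leq1$. Since $\gamma(K,K)=\pi_u(K)$, we also have
\[
 |g_i(K)|\leq\big(8^\ell\pi_u(K)\big)^{1/2}\leq e^{\cO(\ell)}m^{-cj/2}.
\]

Let $\hat g_i(J)=\sum_Kg_i(K)\chi(K,J)$, and let $Z$ consist of the sets $J$ of size $j$ for which $|\hat g_i(J)|>2^{-\ell}$ for some $i$. If $\nu$ is diffuse and $t\leq j$, goodness of $G$ gives
\begin{align*}
 \int|\hat g_i(J_0+e_1+\dots+e_t)|^2\,d\nu^{\ox t}
 &\leq\sum_{K,K'}|g_i(K)|\,|g_i(K')|\,|\hat\nu(K+K')|^t\\
 &\leq m^{-ct/8}+2^\ell\|g_i\|_\infty\leq e^{\cO(\ell)}m^{-ct/8}.
\end{align*}
By Markov's inequality and a union bound over $i$, the family $Z$ is thin.

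By (\ref{eq:truncate}) and the definition of $Z$, the terms of (\ref{eq:exchange}) with $|J|=j$ and $J\notin Z$ sum to at most $2+2^{-\ell}\sum_i\lambda_i\leq3$ in modulus. Those with $J\in Z$ contribute at most $\|\gamma\Pi\|_2\|\gamma'\Pi\|_2$, where $\Pi$ projects onto the coordinates in $Z$.

Write $M_u\Pi=M_1+M_2$, where $M_1$ retains the entries $(A,J)$ for which $J$ is a separator of $A\cup J$. Lemma~\ref{lem:separators} says that $\|M_1\|_2\leq e^{o(\ell)}$. The nonzero entries of $M_2$ satisfy
\[
 |M_2(A,J)|\leq2^{-\ell/2}\frac{|M_u(A,J)|^2}{\sqrt{\pi_u(A)\pi_u(J)}}.
\]
The array $|M_u(A,J)|^2$ has row sums $\pi_u(A)$ and column sums $\pi_u(J)$, so the Schur test gives $\|M_2\|_\infty\leq2^{-\ell/2}$. Therefore
\[
 \|\gamma\Pi\|_2\leq\|M_u\|_\infty\|M_1\|_2+\|M_u\|_2\|M_2\|_\infty
 \leq e^{o(\ell)}\|M_u\|_\infty+1 .
\]
The estimates on $M_1$ and $M_2$ used only the moduli of the entries, so the same argument applies to $\gamma'$ and $M_v^T$. Applying (\ref{eq:induction}) to $u$ and $v$, we conclude that
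$\|M_F\|_\infty^2\leq\exp(2^{-s}(a+b)+o(\ell))$. This is (\ref{eq:induction}) for $s+1$.
\end{proof}

It remains to supply spread functions. They arise automatically at the degree where $\beta_r$ is largest relative to a suitable trial bound.

\begin{theorem}\label{thm:haagerup}
Fix $\delta>0$. With probability $1-o(1)$, the inequality $\beta_r\leq m^{\delta r}$ holds for all $0\leq r\leq m$.
\end{theorem}
\begin{proof}
Take $c=\min\{\delta/5,1/2\}$, and assume that $G$ is good and $m$ is large. For $1\leq i\leq2m$ put
\[
 w_i=m^c\Big(\frac{2m}i\Big)^c\max\Big\{1,\frac{m^c}i\Big\}^2,\qquad W(r)=\prod_{i=1}^rw_i .
\]
Then $m^c\leq w_i\leq m^{5c}$. Let $r$ maximize $\beta_r/W(r)$, and call the maximum $\Gamma\geq1$. It is enough to show that $r=0$, so suppose that $r\geq1$.

Choose $X=\sum_{|x|=r}f(x)P_x$ with $\|f\|_2=1$, and a unit vector $\psi$, such that $\bra\psi X^\dagger X\ket\psi=\beta_r$. For $0\leq j\leq r$ define $F_j$, of degree $2r-2j$, by
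\[
 F_j(x)=\frac{\bra\psi P_x\ket\psi}{\sqrt{\Gamma\,W(2r-2j)}} .
\]
(It is zero if $2r-2j>m$.) If $S\subseteq x$, then $P_x=\pm P_SP_{x\setminus S}$. Absorbing $P_S$ into the bra shows that, whenever $\pi_{F_j}(S)\neq0$,
\begin{equation}\label{eq:isspread}
 \pi_{F_j}(S)\leq\frac{\beta_{2r-2j-|S|}}{\Gamma\,W(2r-2j)}\leq m^{-c|S|}.
\end{equation}

Write $X^\dagger=\sum_xg(x)P_x$, where $|g|=|f|$, and group the terms $(x,y)$ of $X^\dagger X$ according to $C=x\cap y$. With $A=x\setminus C$ and $B=y\setminus C$,
\[
 \omega(x,y)=\omega(C,C)\,\omega(A,C)\,\omega(A,B)\,\omega(C,B).
\]
So for $|C|=j$, the expectation of a group is $\pm\sqrt{\Gamma W(2r-2j)}$ times the pairing of $M_{F_j}$ with the vectors $\omega(A,C)g(A\cup C)$ and $\omega(C,B)f(B\cup C)$. These are supported on sets disjoint from $C$, and each has squared norm $\pi_f(C)$. Since $\sum_{|C|=j}\pi_f(C)=\binom rj$, setting $\Lambda=\max_j\|M_{F_j}\|_\infty$ gives
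\begin{equation}\label{eq:double}
 \Gamma\,W(r)\leq\Lambda\sum_j\binom rj\sqrt{\Gamma\,W(2r-2j)}
 \leq\Lambda\,(1+m^{-c})^r\sqrt{\Gamma\,W(2r)} .
\end{equation}

If $2r\leq m^c$, then $w_{r+i}\leq2^{-2-c}w_i$ for $i\leq r$, while $\Lambda\leq2^r$ by (\ref{eq:trivial}). If $2r>m^c$, we still have $w_{r+i}\leq2^{-c}w_i$, and now $\Lambda\leq e^{o(r)}$ by (\ref{eq:isspread}) and Lemma~\ref{lem:split} with $\ell=2r$. In either case (\ref{eq:double}) yields
$\sqrt\Gamma\leq(2^{-c/2}+o(1))^r<1$, a contradiction.
\end{proof}

Anticommutation alone would not have sufficed. If the $P_a$ all anticommute, the products $P_{2i-1}P_{2i}$ commute, and $\beta_r\geq\binom{n}{r/2}$ for even $r$. Goodness excludes large commuting families built from small clusters of generators in this way.

\section{Randomizing channels: all $\mathbf k$}\label{sec:channels}

For $\kappa\in\FF_2^m$, let $Q_\kappa$ be the Pauli operator, unique up to phase, with $Q_\kappa P_xQ_\kappa^\dagger=(-1)^{\kappa\cdot x}P_x$. A random key $\kappa$ defines the Pauli channel
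\begin{equation}
 \cN(\rho)=\EE\,Q_\kappa\rho\,Q_\kappa^\dagger .
\end{equation}
Its Choi state is diagonal in the Bell basis $(\one\ox Q_\kappa)\ket\Phi$, with the key probabilities as eigenvalues. Composing such channels adds independent keys.

Our key will be $\kappa=\kappa'+\kappa''$, with independent summands. The bits of $\kappa'$ are independent, and each equals $1$ with probability $(1-z)/2$. We call $z\in(0,1]$ their bias. The vector $\kappa''$ is uniform on a list $D$ such that
\begin{equation}\label{eq:bias}
 \big|\EE(-1)^{\kappa''\cdot x}\big|\leq\xi\qquad\text{for all }x\neq0 .
\end{equation}
For $0<\xi\leq1$, Hoeffding's inequality and a union bound provide such a list with $|D|\leq4m/\xi^2$. Small-bias lists were first used for approximate encryption by Ambainis and Smith~\cite{AS}. Here they serve only to reduce $\e$.

\begin{lemma}\label{lem:randomizing}
The channel $\cN$ is $\e$-randomizing for every $\e\geq\xi\sum_{r\geq1}z^r\beta_r$.
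\end{lemma}
\begin{proof}
For $x\neq0$, the channel multiplies $P_x$ by a number of modulus at most $\xi z^{|x|}$. Expanding a pure input $\psi$ in the basis $P_x$, we find for every unit vector $\varphi$ that
\[
 \big|d\bra\varphi\cN(\psi)\ket\varphi-1\big|
 \leq\xi\sum_{x\neq0}z^{|x|}\,|\bra\psi P_x\ket\psi|\,|\bra\varphi P_x\ket\varphi|
 \leq\xi\sum_{r\geq1}z^r\beta_r .
\]
Mixed inputs follow by convexity.
\end{proof}

To certify entanglement after $k$ rounds, we use one more round as part of the test.

\begin{lemma}\label{lem:test}
Let $\cN$ be $1$-randomizing and let $\cM$ be a channel on the same system. Suppose that the Choi state of $\cN\circ\cM$ has weight at least $1-\alpha$ on the span of at most $\alpha d^2$ Bell states. Then $\|(\id\ox\cM)(\Phi)-\sigma\|_1\geq2-6\alpha$ for every separable state $\sigma$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto that span. Its partial trace is $(\Tr\Pi)\one/d$, so for any states $\rho,\rho'$,
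\[
 \Tr\big[\Pi\,(\rho\ox\cN(\rho'))\big]\leq\frac2d\Tr\big[\Pi\,(\rho\ox\one)\big]\leq2\alpha .
\]
The test that applies $\id\ox\cN$ and measures $\Pi$ therefore accepts $\sigma$ with probability at most $2\alpha$. It accepts the Choi state of $\cM$ with probability at least $1-\alpha$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\geq1$ and $0<\eta<1$, and put $\e=\exp(-n^{1-\eta})$. For all sufficiently large $n$, there is an $\e$-randomizing Pauli channel $\cN$ on $n$ qubits such that, for every $1\leq j\leq k$, the Choi state of $\cN^j$
\begin{enumerate}
\item has weight at least $1-\e$ on the span of at most $\e d^2$ Bell states, and
\item is at trace norm distance at least $2-6\e$ from every separable state.
\end{enumerate}
In particular, $\cN^k$ is at diamond norm distance at least $2-6\e$ from $\cR$ and from every other entanglement-breaking channel.
\end{theorem}
\begin{proof}
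Set $\delta=\eta/(8(k+1))$, $z=m^{-2\delta}$ and $\xi=\e$. Choose generators satisfying Theorem~\ref{thm:haagerup}. Then $\sum_{r\geq1}z^r\beta_r\leq\sum_{r\geq1}m^{-\delta r}\leq1$ for large $m$, so $\cN$ is $\e$-randomizing by Lemma~\ref{lem:randomizing}.

Let $j\leq k+1$. The sum of $j$ independent copies of $\kappa'$ has independent bits of bias $z^j$. By Hoeffding's inequality, the ball
\begin{equation}\label{eq:ball}
 \{\kappa:|\kappa|\leq m/2-mz^j/4\}
\end{equation}
contains this sum with probability at least $1-\exp(-mz^{2j}/8)$, and it has at most $d^2\exp(-mz^{2j}/8)$ elements. Here $mz^{2j}\geq m^{1-\eta/2}$. Adding to the ball all sums of $j$ members of $D$ gives a set of size at most
\[
 (4m/\e^2)^j\exp(-m^{1-\eta/2}/8)\,d^2\leq\e d^2 ,
\]
which contains the key of $\cN^j$ with probability at least $1-\e$. This proves the first claim for all $j\leq k+1$. The second follows from Lemma~\ref{lem:test} with $\cM=\cN^j$.
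\end{proof}

The failure of security is a concrete one. Encode each of $\lfloor\e^{-1/2}\rfloor$ messages by applying a randomly chosen Pauli operator to half of $\Phi$, and encrypt that half $k$ times with fresh keys. An eavesdropper holding the other half measures in the Bell basis and learns the sum of the codeword and the total key. By the first claim, some choice of code lets her decode with average error at most $2\sqrt\e$. She thus reads $\Omega(n^{1-\eta})$ bits.

There is little room to decrease $\e$. If $\cN$ is unital and $\e$-randomizing, then $\cN^k-\cR=(\cN-\cR)^k$, so $\cN^k$ is $\e^k$-randomizing. The map $\mathcal L=\cR+\e^{-k}(\cN^k-\cR)$ is then positive, unital and trace-preserving, and
\[
 \cN^k=\mathcal L\circ\big(\e^k\id+(1-\e^k)\cR\big).
\]
The depolarizing factor is a measure-and-prepare channel when $\e^k\leq1/(d+1)$~\cite{HH}, and then so is $\cN^k$. (Closely related arguments appear in~\cite{LG,BNL,PPTk}.) Any unital example must therefore have $\e>(d+1)^{-1/k}$, which rules out $\eta=0$.

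The theorem also bears on the use that Hayden and Winter made of these channels. Their argument for $\e$-randomizing random unitary channels stops at $p=2$, but the class itself goes further. For Pauli channels, $(\cN^j\ox\cN^j)(\Phi)$ is the Choi state of $\cN^{2j}$. If $2j\leq k$, its von Neumann entropy is at most $2\ln d-(1-\e)n^{1-\eta}+\ln2$, whereas every output of $\cN^j$ has min-entropy at least $\ln d-\e$. Each of $\cN,\cN^2,\dots,\cN^{\lfloor k/2\rfloor}$ thus violates additivity of the minimum output R\'enyi entropy by at least $n^{1-\eta}-\cO(1)$, at all orders $1\leq p\leq\infty$.

\section{The continuous time case}\label{sec:time}

Dropping $\kappa''$ and setting $z=e^{-t}$ produces the semigroup $\cT_t$ with generator
\begin{equation}
 \rho\longmapsto\frac12\sum_{a=1}^{2n}\big(Q_{\{a\}}\rho\,Q_{\{a\}}^\dagger-\rho\big).
\end{equation}
The jump operators form the basis dual to the $P_a$, so they too are a uniformly random basis of the Pauli group modulo phases.

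\begin{theorem}\label{thm:time}
Fix $0<\eta<1/2$. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item For $t\geq\eta\ln n$, the channel $\cT_t$ is $o(1)$-randomizing.
\item For $t\leq(\frac12-\eta)\ln n$, its Choi state is at trace norm distance $2-o(1)$ from the separable states.
\item For $t\geq(\frac12+\eta)\ln n$, it is within $o(1)$ of $\cR$ in diamond norm.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:haagerup} with $\delta=\eta/4$, and Lemma~\ref{lem:randomizing} with $D=\{0\}$ and $\xi=1$. They show that $\cT_t$ is $o(1)$-randomizing for all $t\geq s=(\eta/2)\ln n$, which covers the first claim.

In the range of the second claim, the key bits of $\cT_s\circ\cT_t$ have bias at least $n^{(\eta-1)/2}$. The corresponding ball (\ref{eq:ball}) meets the hypothesis of Lemma~\ref{lem:test} with $\alpha=\exp(-n^\eta/4)$.

Finally, the diamond distance from $\cT_t$ to $\cR$ is at most the $\ell_1$ distance of the key from uniform. By Cauchy--Schwarz and Parseval, this is at most $((1+e^{-2t})^m-1)^{1/2}$, which gives the third claim.
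\end{proof}

Gao, Junge, LaRacuente and Li~\cite{GJLL} bound entropy decay in terms of a completely bounded mixing time, which for classical semigroups equals the usual $L_\infty$ mixing time. Theorem~\ref{thm:time} shows that the ratio of these two times is unbounded for trace-symmetric quantum semigroups. A second classical principle fails as well. A symmetric Markov kernel whose density is at most $2$ has eigenvalues whose squares sum to at most $2$. In contrast, $\cT_{\eta\ln n}$ has the eigenvalue $n^{-\eta}$ with multiplicity $2n$. So being $\e$-randomizing places no dimension-independent bound on the sum of any fixed power of the eigenvalues of a channel.

\section{Discussion}

Approximate and perfect randomization remain almost perfectly distinguishable, for suitable channels, after any fixed number of rounds. The effect is not a consequence of a short key, as it was for a single round in~\cite{HLSW,HW}. Our keys have entropy $(2-o(1))\ln d$. Their slight bias decays slowly under addition and is plain to a Bell measurement, while Theorem~\ref{thm:haagerup} hides it from every experiment that lacks a reference system.

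Several quantitative questions are left open. We have not estimated how large $n$ must be in terms of $k$. For unital channels and fixed $\e<1$, the number of rounds that can be survived tends to infinity with $d$ and is $\cO(\ln d)$, but we do not know its order. Nor do we know whether $n^{1-\eta}$ in Theorem~\ref{thm:main} can be replaced by $c_kn$ for a small constant $c_k$, or $m^{\delta r}$ in Theorem~\ref{thm:haagerup} by $(\ln m)^{\cO(r)}$.

Finally, the semigroups of Section~\ref{sec:time} are specified by $\cO(n^2)$ bits and are easy to sample and implement, but they are not explicit. The only property of the generators that we used is goodness of $G$. An explicit family of good matrices would give explicit semigroups with the same behaviour.

\appendix

\section{Proof of Lemma \ref{lem:separators}}\label{app}

Write $\pi=\pi_u$, so that $\pi(S)=\Pr\{S\subseteq x\}$, and put $\iota(S)=-\ln\pi(S)$. Suppose that the lemma fails. Along a subsequence, the expectation is then at least $2e^{\delta\ell}$ for a fixed $\delta>0$. Since $x$ has at most $2^\ell$ subsets, with probability at least $2^{-\ell}$ it has $e^{\delta\ell}$ or more separators in $Z$. We derive a contradiction in four steps.

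\medskip\noindent\emph{Step 1: the cost of a cut.}
Except with probability $o(2^{-\ell})$, all $S,T\subseteq x$ satisfy
\begin{align}
 \iota(S\cup T)+\iota(S\cap T)&\leq\iota(S)+\iota(T)+4\ell,\label{eq:submod}\\
 \iota(S)\leq\iota(S\cup T)&\leq\iota(S)+|T|\ln m+4\ell.\label{eq:lip}
\end{align}
Indeed, by (\ref{eq:trivial}), the sum of $\pi(S\cup T)$ over pairs violating (\ref{eq:submod}) is at most
\[
 e^{-4\ell}\sum_{S,T}\frac{\pi(S)\pi(T)}{\pi(S\cap T)}\leq e^{-4\ell}8^\ell ,
\]
where sets of weight zero are omitted. For (\ref{eq:lip}) the corresponding sum is at most $e^{-4\ell}\sum_{S,T}\pi(S)m^{-|T|}\leq e^{1-4\ell}2^\ell$. From now on we consider only sets $x$ that obey both inequalities and have at least $e^{\delta\ell}$ separators in $Z$. Their total probability is at least $2^{-\ell-1}$.

For disjoint $S,T\subseteq x$, put $\iota(S;T)=\iota(S)+\iota(T)-\iota(S\cup T)$. By (\ref{eq:submod}), this is at least $-4\ell$, and
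\begin{equation}\label{eq:mono}
 \iota(S';T')\leq\iota(S;T)+8\ell\qquad\text{if }S'\subseteq S,\ T'\subseteq T.
\end{equation}
Likewise, for pairwise disjoint $S',T',S'',T''\subseteq x$,
\begin{equation}\label{eq:concat}
 \iota(S'\cup S'';T'\cup T'')\leq\iota(S';T')+\iota(S'';T'')+\iota(S'\cup T';S''\cup T'')+8\ell .
\end{equation}
Call $\Delta(S)=\iota(S;x\setminus S)$ the \emph{cost} of $S$. Separators have cost at most $\ell$, and complementation in $x$ preserves cost. From (\ref{eq:submod}) and (\ref{eq:lip}),
\begin{equation}\label{eq:cost}
 \Delta(S\cup T),\ \Delta(S\cap T)\leq\Delta(S)+\Delta(T)+12\ell,\qquad
 |\Delta(S)-\Delta(T)|\leq|S+T|\ln m+8\ell .
\end{equation}

\medskip\noindent\emph{Step 2: finding clusters.}
Fix $x$. The Sauer--Shelah lemma~\cite{Sauer,Shelah} states that a family of more than $\sum_{i<s}\binom\ell i$ subsets of a set of size at most $\ell$ shatters some set of size $s$. Hence there is an integer $w$, depending only on $\delta$, such that the separators in $Z$ shatter a set $Y\subseteq x$ of size $2q$, where $q=\lceil\ell/w\rceil$. That is, for each $T\subseteq Y$ we can choose a separator $S(T)\in Z$ with $S(T)\cap Y=T$.

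Call the following sets \emph{defects}:
\begin{align*}
 D_1(T,T')&=S(T)+S(T')+S(T+T'),\\
 D_2(T,T',T'')&=\big(S(T)\cap S(T')\big)+S(T'')+S\big((T\cap T')+T''\big).
\end{align*}
They are all disjoint from $Y$. Put $\alpha=(\ln m)^{-1/2}$. Starting from $V=\emptyset$, repeatedly adjoin to $V$ any defect that has more than $\alpha\ell$ elements outside $V$. This stops after at most $1/\alpha$ steps. Every defect then has at most $\alpha\ell$ elements outside $V$, and by (\ref{eq:cost}) every set $S(T)\setminus V$ has cost $\cO(\ell/\alpha)$.

We now use the analysis of the linearity and long code tests~\cite{BLR,BCHKS,BGS}. For $a\in x\setminus V$, let $g_a(T)\in\{0,1\}$ indicate whether $a\in S(T)$. Let $p_a$ and $p_a'$ be the probabilities that $a$ lies in $D_1$ and in $D_2$, for independent uniform arguments. Then $\sum_ap_a\leq\alpha\ell$ and $\sum_ap'_a\leq\alpha\ell$.

The cubes of the Fourier coefficients of $(-1)^{g_a}$ sum to $1-2p_a$, and their squares sum to $1$. Some coefficient is therefore at least $1-2p_a$. In other words, there is $Y_a\subseteq Y$ such that $g_a$ agrees with $L_a(T)=|T\cap Y_a|\bmod2$ except with probability at most $p_a$. If $|Y_a|\geq2$, the bilinear form $L_a(T)L_a(T')+L_a(T\cap T')$ is nonzero, so it equals $1$ with probability at least $1/4$. Each of the four arguments of $S$ in $D_2$ is uniform, whence $p_a'+4p_a\geq1/4$. This can happen for at most $20\alpha\ell$ elements $a$.

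For $y\in Y$ define the cluster $C_y=\{a\in x\setminus V:Y_a=\{y\}\}$. The clusters are disjoint, and $y\in C_y$. Put $C_T=\bigcup_{y\in T}C_y$ and $E(T)=(S(T)\setminus V)+C_T$. The preceding paragraph shows that $|E(T)|$ averages at most $21\alpha\ell$. Averaging the identity
\[
 E(T)=E(T')+E(T+T')+\big(D_1(T,T')\setminus V\big)
\]
over $T'$ gives $|E(T)|\leq43\alpha\ell$ for every $T$.

Let $J=S(Y)\in Z$, and replace each $C_y$ by $C_y\cap J$, which still contains $y$. This removes at most $|E(Y)|$ elements in all. By (\ref{eq:cost}), every union of clusters now has cost $\cO(\ell/\alpha+\alpha\ell\ln m)$. So all these costs are bounded by some $\tau_0=\Theta(\ell\sqrt{\ln m})$ that does not depend on $x$.

Keep the $q$ smallest clusters, each of which has at most $\ell/q\leq w$ elements. Let $U$ be their union and let $J_0=J\setminus U$. Both are now fixed functions of $x$, and $q\leq|J|=j$.

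\medskip\noindent\emph{Step 3: choosing an uninformative partition.}
The way that one part of $U$ is divided into clusters might reveal the identity of another part. To prevent this, we resample the partition with nearly maximal entropy.

Let $\cV_\tau(U,q)$ be the set of ordered partitions of $U$ into $q$ nonempty blocks of size at most $w$ such that $\iota(S;U\setminus S)\leq\tau$ for every union $S$ of blocks. The definition refers to $U$ but not to $x$. This set has at most $m^\ell$ elements, and by (\ref{eq:mono}) it is nonempty for $\tau\geq2\tau_0$.

Consider the values $\tau=2\cdot6^i\tau_0$ with $0\leq i<\lfloor\frac14\log_6\ln m\rfloor$. All are $o(\ell\ln m)$, and their number tends to infinity. By the pigeonhole principle, one of them satisfies
\begin{equation}\label{eq:stable}
 \ln|\cV_{6\tau}(U,q)|-\ln|\cV_\tau(U,q)|=o(\ell\ln m),
\end{equation}
with an error bound that does not depend on $x$. Retain only those $x$ that lead to the most probable value of $i$, and condition on this event. Its probability is $e^{-\cO(\ell)}$, so henceforth
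\begin{equation}\label{eq:conditioned}
 \Pr\{S\subseteq x\}\leq e^{\cO(\ell)}\pi(S).
\end{equation}
Given $x$, draw $(e_1,\dots,e_q)$ uniformly from $\cV_\tau(U,q)$. This sequence is exchangeable given $J_0$, and $J_0+e_1+\dots+e_q\in Z$ always.

For $1\leq t<q$, put
\[
 U'=e_1\cup\dots\cup e_t,\qquad U''=U\setminus U',\qquad
 \mathbf e''=(e_{t+1},\dots,e_q),\qquad\sigma=(J_0,\mathbf e'').
\]
We claim that, uniformly in $t$,
\begin{equation}\label{eq:leak}
 I(U':\sigma)=o(\ell\ln m).
\end{equation}
Let $\Xi=(x\setminus U',U'',J_0)$. Its last two components are subsets of the first, so
\[
 I(U':\sigma)\leq I(U':x\setminus U')+2\ell+I(U':\mathbf e''\,|\,\Xi).
\]
The first term is at most the relative entropy of the law of $(U',x\setminus U')$ with respect to any product of subprobability distributions. Take $2^{-\ell}\pi$ for both factors. By (\ref{eq:conditioned}), the resulting bound is at most $\EE\Delta(U')+\cO(\ell)$. Moreover, (\ref{eq:submod}) gives
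\[
 \Delta(U')\leq\iota(U';U'')+\Delta(U)+4\ell\leq\tau+\tau_0+4\ell=o(\ell\ln m).
\]

For the last term, note that $(\Xi,U')$ and $(x,U')$ determine each other. By (\ref{eq:mono}), the two parts of the sequence lie in $\cV_{2\tau}(U',t)$ and $\cV_{2\tau}(U'',q-t)$. Using the chain rule and $H(U'|x)\leq\ell$, we get
\begin{align*}
 H(\mathbf e''\,|\,\Xi)&\leq\EE\ln|\cV_{2\tau}(U'',q-t)|,\\
 H(\mathbf e''\,|\,\Xi,U')&\geq\EE\ln|\cV_\tau(U,q)|-\ell-\EE\ln|\cV_{2\tau}(U',t)| .
\end{align*}
By (\ref{eq:concat}), concatenation maps $\cV_{2\tau}(U',t)\times\cV_{2\tau}(U'',q-t)$ injectively into $\cV_{6\tau}(U,q)$. Subtracting the two lines and using (\ref{eq:stable}) proves (\ref{eq:leak}).

\medskip\noindent\emph{Step 4: making the clusters nearly independent.}
We use the conditioning argument known as correlation rounding~\cite{RT}. Put $h_i=H(e_i\,|\,J_0,e_{i+1},\dots,e_q)$. By exchangeability, $0\leq h_1\leq\dots\leq h_q\leq w\ln m$. Let $\zeta=c/(60w)$ and $t_s=\lceil\zeta^sq\rceil$. For some $1\leq s\leq\lceil1/\zeta\rceil$ we have $h_{t_s}-h_{t_{s+1}}\leq\zeta w\ln m$. Fix $t=t_s$, which is $\Theta(\ell)$.

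Given $\sigma$, the blocks $e_1,\dots,e_t$ have a common marginal $\nu_\sigma$. Let $\mu$ be the law of $(\sigma,e_1,\dots,e_t)$. Let $\mu'$ be the law obtained by keeping $\sigma$ and drawing these $t$ blocks independently from $\nu_\sigma$. For large $m$, the relative entropy satisfies
\begin{equation}\label{eq:upper}
 D(\mu\|\mu')=\sum_{i\leq t}(h_t-h_i)\leq(\zeta t+t_{s+1})\,w\ln m\leq\frac c{20}\,t\ln m .
\end{equation}

Let $B=B(\sigma)$ be the set of $a\in[m]$ with $\nu_\sigma\{e:a\in e\}>1/(\ell m^{c/2})$. Then $|B|\leq w\ell m^{c/2}$. For any fixed set $B_0$ of at most this size, (\ref{eq:conditioned}) and the spreadness of $u$ give
\[
 \EE\,m^{c|U'\cap B_0|/2}\leq\sum_{S\subseteq B_0}m^{c|S|/2}\Pr\{S\subseteq x\}
 \leq e^{\cO(\ell)}(1+m^{-c/2})^{|B_0|}\leq e^{\cO(\ell)} .
\]
The same bound holds for $B(\sigma)$ when $U'$ and $\sigma$ are drawn independently. By the variational formula for relative entropy, under their true joint law,
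\[
 \frac c2\,(\ln m)\,\EE|U'\cap B|\leq I(U':\sigma)+\cO(\ell).
\]
Thus $\EE|U'\cap B|=o(\ell)$ by (\ref{eq:leak}).

Consider the event that $J_0+e_1+\dots+e_q\in Z$ and that at least $\lceil t/2\rceil$ of $e_1,\dots,e_t$ avoid $B$. Under $\mu$ the blocks are disjoint, so at most $|U'\cap B|$ of the first $t$ meet $B$. The event therefore has probability $1-o(1)$.

Under $\mu'$, condition on $\sigma$, choose $\lceil t/2\rceil$ blocks that are to avoid $B$, and condition on the others. There are at most $2^t$ choices. The restriction of $\nu_\sigma$ to sets avoiding $B$ is diffuse once $\ln m\geq w$, and $\lceil t/2\rceil\leq j$. By (\ref{eq:thin}), the event has probability at most $e^{\cO(\ell)}m^{-ct/16}$. Data processing now yields
\[
 D(\mu\|\mu')\geq(1-o(1))\,\frac c{16}\,t\ln m ,
\]
which contradicts (\ref{eq:upper}). \hfill$\square$

\end{document}
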